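# Prior Forgetting from a Single Parabola

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) draws both on a prior over tasks and on the demonstrations in the prompt. Lee [2025] solved the pretraining dynamics of a two-parameter linear transformer and found that its reliance on the prior rises and then vanishes, while its reliance on the demonstrations keeps growing. In this paper, we give a simpler, self-contained proof of that theorem. We show that the training loss is a weighted sum of two copies of one scalar parabola: (a) one for the mean of the task distribution and (b) one for the fluctuation around the mean. The optimum can be read off from this identity, and the trajectory follows from one quadratic equation. The proof needs no matrix moment formula, matrix inversion or hyperbolic addition formula, and the tasks need not be Gaussian or isotropic. We also correct the unit of time in the original statement and prove that the generalization risk is u-shaped.

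## 1 Introduction

A pretrained language model can solve a task from a few demonstrations in its prompt [Brown et al., 2020]. This ability, in-context learning (ICL), is commonly divided into (i) *task recognition*, which uses what was seen in pretraining, and (ii) *task learning*, which extracts the task from the demonstrations [Pan et al., 2023].

Lee [2025] gives a solvable model of the competition between the two. A linear transformer has a *prior strength* $-\alpha$ and an *in-context strength* $-\kappa$, and is trained by gradient flow on regression tasks with a nonzero mean. The main theorem of that paper (Theorem 4.2, which rests on the loss computation in Theorem 4.1) gives the trajectory in closed form. The prior strength grows and then returns to zero (*prior forgetting*), and the in-context strength grows throughout (*in-context overfitting*).

The original proof is elementary but computational. The vanishing of the optimal prior strength, for instance, appears as a cancellation after the Hessian has been inverted. This suggests a question:

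> *Is there one identity from which the optimum and the dynamics can be read off?*

We answer it by separating the mean task from the fluctuation *before* taking any expectation. This gives

$$L_{\rm train}=\ell(\alpha+\kappa)+b\,\ell(\kappa),$$

where $b$ is the total variance of the task and $\ell$ is a parabola. The model applies the step size $-(\alpha+\kappa)$ to the mean and the step size $-\kappa$ to the fluctuation. The same parabola scores both, so they agree at the optimum, which forces $\alpha=0$.

We prove both of Lee's theorems from the definition of the model, with all constants and under weaker assumptions on the tasks. One correction is necessary: the printed solution omits a constant factor in the time variable. Our statement allows any learning rate, so it covers both the printed differential equation and the printed formulas (Section 4.1).

## 2 Related Work

Garg et al. [2022] propose linear regression as a test problem for ICL, and Von Oswald et al. [2023] construct a linear attention layer that takes one gradient step on it. For centered tasks, Ahn et al. [2023] determine the optimal layer, including the step size $n/(n+d+1)$ that appears below. Wu et al. [2024] write the excess risk as a completed square in a matrix step size. Our parabola is the scalar, isotropic, noiseless case of their risk, which we derive directly.

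For tasks with a nonzero mean, Zhang et al. [2024] study a gradient step with a learnable initialization. The mean and the fluctuation play separate roles there too: the best initialization is the mean, and the best step depends on the prior only through its covariance. The separation itself is the classical bias–variance decomposition.

The closest work is Lee [2025], to which the model, the closed-form trajectory and the two phenomena are due. We know of no other proof of its main theorem. Lee also writes a task as a mean plus a fluctuation, in order to interpret the model, whereas we use this decomposition to compute the loss. Solving a least-squares gradient flow along eigenvectors is standard (see, e.g., Ali et al. [2019]). We do so as Lee does, since the eigenvectors are part of the statement.

## 3 Settings

This section recalls the model of Lee [2025]: the data in Section 3.1 and the transformer in Section 3.2. Appendix A lists the notation.

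### 3.1 In-Context Linear Regression with Noncentral Tasks

Fix integers $n,d\ge1$.

**Assumption 3.1** (Covariates and Tasks)**.** The covariates $x^{(1)},\dots,x^{(n+1)}$ are i.i.d. $\mathcal N(0,I_d)$. The demonstration task $w$ and the query task $w_q$ are i.i.d. in $\mathbb R^d$ and independent of the covariates, with

$$\mathbb E[w]=\mu,\qquad \|\mu\|=1,\qquad b\equiv\mathbb E\|w-\mu\|^2\in(0,\infty).$$

Lee's setting is the special case $w\sim\mathcal N(\mu,\sigma^2I_d)$, where the *task dispersion* is $b=\sigma^2d$.

The prompt $Z\in\mathbb R^{(d+1)\times(n+1)}$ has columns

$$z^{(i)}=\begin{bmatrix}x^{(i)}\\ w^\top x^{(i)}\end{bmatrix}\quad(i\le n),\qquad z^{(n+1)}=\begin{bmatrix}x^{(n+1)}\\0\end{bmatrix}.$$

### 3.2 Two-Parameter Transformer and Its Risks

For $\theta=[\alpha,\kappa]^\top$, the transformer outputs

$$T_\theta(Z)=-\Big[Z+\frac1nPZMZ^\top QZ\Big]_{d+1,n+1},$$

where

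$$P=\begin{bmatrix}0&0\\ \alpha\mu^\top&\kappa\end{bmatrix},\qquad Q=\begin{bmatrix}I_d&0\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}I_n&0\\0&0\end{bmatrix}.$$

For $i\le n$, the last entry of $Pz^{(i)}$ is $(\alpha\mu+\kappa w)^\top x^{(i)}$, and $z^{(i)\top}Qz^{(n+1)}=x^{(i)\top}x^{(n+1)}$. Multiplying these and summing over $i\le n$ gives $T_\theta(Z)=\hat w^\top x^{(n+1)}$, with

$$\hat w=-G(\alpha\mu+\kappa w),\qquad G=\frac1n\sum_{i=1}^n x^{(i)}x^{(i)\top}.\tag{1}$$

The *training loss* and the *generalization risk* are the mean squared errors of $T_\theta(Z)$ against $w^\top x^{(n+1)}$ and $w_q^\top x^{(n+1)}$, respectively. Averaging over $x^{(n+1)}$, they are

$$L_{\rm train}(\theta)=\mathbb E\|w-\hat w\|^2,\qquad L_{\rm test}(\theta)=\mathbb E\|w_q-\hat w\|^2.\tag{2}$$

## 4 Main Results

We first split the loss (Theorem 4.1) and then solve the gradient flow (Theorem 4.2). These correspond to the theorems with the same numbers in Lee [2025]. Sections 4.2–4.5 derive consequences and are not used in their proofs.

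### 4.1 Training Dynamics

Put

$$\rho=\frac{n+d+1}{n},\qquad \ell(u)=1+2u+\rho u^2,\qquad A=\begin{bmatrix}1&1\\1&1+b\end{bmatrix}.$$

**Theorem 4.1** (Two Copies of One Parabola)**.** *Under Assumption 3.1,*

$$L_{\rm train}(\theta)=\ell(\alpha+\kappa)+b\,\ell(\kappa).\tag{3}$$

*Equivalently, $L_{\rm train}(\theta)=\frac12\theta^\top C_2\theta+C_1^\top\theta+C_0$ with $C_2=2\rho A$, $C_1=2[1,1+b]^\top$ and $C_0=1+b$. The unique minimizer and the minimum are*

$$\theta^*=\begin{bmatrix}0\\ \kappa^*\end{bmatrix},\qquad \kappa^*=-\frac{n}{n+d+1},\qquad L^*_{\rm train}=\frac{d+1}{n+d+1}(1+b).$$

The proof is in Appendix B. To describe the trajectory, let $r_\pm=(b\pm\sqrt{4+b^2})/2$ be the roots of

$$r^2=1+br.\tag{4}$$

We use Lee's constants

$$\beta=\frac{2+b}{2},\qquad \gamma=\frac{\sqrt{4+b^2}}{2},\qquad \tau=\operatorname{arctanh}\frac{b}{2\gamma},\qquad c=\frac{1}{2\rho\gamma}=\frac{n}{(n+d+1)\sqrt{4+b^2}}.$$

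**Theorem 4.2** (Training Dynamics)**.** *The eigenvalues of $A=C_2/(2\rho)$ and corresponding eigenvectors are*

$$\lambda_\pm=1+r_\pm=\beta\pm\gamma,\qquad v_\pm=[1,r_\pm]^\top.$$

*Under Assumption 3.1, fix $\eta>0$ and put $s=2\rho\eta t$. The solution of $\dot\theta=-\eta\nabla L_{\rm train}(\theta)$ with $\theta(0)=0$ is*

$$\theta=ce^{-\lambda_+s}v_+-ce^{-\lambda_-s}v_-+\theta^*.\tag{5}$$

*In coordinates, for all $s\ge0$,*

$$\alpha=-2ce^{-\beta s}\sinh(\gamma s)\le0,\qquad \kappa=2ce^{-\beta s}\cosh(\gamma s-\tau)+\kappa^*\ge\kappa^*.\tag{6}$$

The proof is in Appendix B. From now on we regard $\theta$ as a function of $s$, and a prime denotes $d/ds$.

**The unit of time.** Lee [2025] states (5) and (6) with both $\eta=1$ and $s=t$, taking $\lambda_\pm$ to be the eigenvalues of $C_2$. Those eigenvalues are in fact $2\rho\lambda_\pm$. The discrepancy is visible at $t=0$: the differential equation gives $\dot\alpha=-2$, whereas the printed formula gives $-1/\rho$. In Theorem 4.2, the choice $\eta=1$ solves the printed equation, and the choice $\eta=1/(2\rho)$ yields the printed formulas exactly. The path in the $\alpha\kappa$-plane is the same in both cases.

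### 4.2 Prior Forgetting and In-Context Overfitting

Written with exponentials, (6) is

$$\alpha=c\big(e^{-\lambda_+s}-e^{-\lambda_-s}\big),\qquad \kappa-\kappa^*=c\big(e^{\tau-\lambda_+s}+e^{-\tau-\lambda_-s}\big).\tag{7}$$

Since $\lambda_+>1$ and $\lambda_+\lambda_-=\det A=b$, we have $0<\lambda_-<b$. In particular, all the exponentials decay.

First, $\kappa-\kappa^*$ is a *sum* of two of them, so the in-context strength $-\kappa$ increases strictly to $n/(n+d+1)$. This is in-context overfitting.

Second, $\alpha$ is a *difference* of two of them. Its derivative $c(\lambda_-e^{-\lambda_-s}-\lambda_+e^{-\lambda_+s})$ has the sign of $s-s_0$, where

$$s_0=\frac{\log(\lambda_+/\lambda_-)}{\lambda_+-\lambda_-}=\frac1\gamma\operatorname{arctanh}\frac\gamma\beta.\tag{8}$$

Hence the prior strength $-\alpha$ increases strictly until $s_0$ and then decreases strictly to $0$. This is prior forgetting.

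### 4.3 Generalization Gap

The gap is computed as in Lee [2025]. By (1), (2), independence and $\mathbb E[G]=I_d$,

$$L_{\rm test}-L_{\rm train}=2\,\mathbb E\big[(w-w_q)^\top\hat w\big]=-2\,\mathbb E\big[(w-w_q)^\top(\alpha\mu+\kappa w)\big]=-2b\kappa.\tag{9}$$

It therefore increases strictly along the flow.

### 4.4 Dependence on the Task Dispersion $b$

As $b\to0$, we have $r_\pm=\pm1+b/2+O(b^2)$. As $b\to\infty$, we have $r_+\sim b$ and $r_-=-1/r_+\sim-1/b$. Substituting these in $\lambda_\pm=1+r_\pm$ and $v_\pm=[1,r_\pm]^\top$ gives the asymptotics in Theorem 4.3 of Lee [2025].

Lee also observes from plots that the peak of the prior strength becomes earlier and lower as $b$ grows. Both observations follow by writing (8) and (7) as integrals:

$$s_0=\int_0^\infty\frac{du}{u^2+(2+b)u+b},\qquad -\alpha(s)=\frac1\rho\int_0^s e^{-\lambda_+u-\lambda_-(s-u)}\,du.$$

The first is the usual integral for the reciprocal of the logarithmic mean [Carlson, 1972]. It follows by partial fractions, since the denominator is $(u+\lambda_+)(u+\lambda_-)$. Its integrand decreases in $b$. So does the second integrand, because $\lambda_+=1+r_+$ and $\lambda_-=1-1/r_+$ both increase in $b$.

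### 4.5 Generalization Risk

Lee [2025] explains the u-shape of the generalization risk through its level sets and confirms it experimentally. Formula (7) leads to a proof for every $b>0$.

**Proposition 4.3** (U-Shaped Risk)**.** *Along the flow of Theorem 4.2, there is $s_1\in(0,s_0)$ such that $L_{\rm test}$ decreases strictly on $[0,s_1]$ and increases strictly on $[s_1,\infty)$.*

Thus the generalization risk starts to rise while the prior strength is still growing. The proof is in Appendix B.

## 5 Conclusion

We reproved the training dynamics of the two-parameter transformer from the identity $L_{\rm train}=\ell(\alpha+\kappa)+b\,\ell(\kappa)$. The identity explains why the prior is forgotten completely: the mean task and the fluctuation have the same optimal step size. It also shows why only the mean and total variance of the tasks matter. The table compares the two proofs.

| Step | Lee [2025] | This paper |
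|---|---|---|
| Gaussian input | Matrix moment identities, stated without proof, then $\mathbb E[G^2]$ | Rotation invariance and $\operatorname{Var}(x_1^2)=2$ |
| Loss | Three terms, expanded and averaged separately | One scalar identity, used twice |
| Optimum | Inverse of the Hessian, then substitution | Vertex of $\ell$ |
| Trajectory | General solution, then a linear system for its constants | Equation (4) and one subtraction |
| Formula (6) | Regrouping and a hyperbolic addition formula | $r_\pm=\pm e^{\pm\tau}$ |
| The two phenomena | A second hyperbolic angle and two more addition formulas | A sum and a difference of exponentials |

## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $d$ | number of demonstrations, dimension |
| $w$, $w_q$, $\hat w$ | demonstration task, query task, task performed by the model |
| $\mu$, $b$ | mean and total variance of the tasks |
| $G$ | sample second moment of the $n$ demonstration covariates |
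| $-\alpha$, $-\kappa$ | prior strength, in-context strength |
| $\rho$, $\ell(u)$ | $(n+d+1)/n$ and $1+2u+\rho u^2$ |
| $s=2\rho\eta t$ | rescaled time at learning rate $\eta$ |

## B Proofs

*Proof of Theorem 4.1.* We claim that, for every fixed $v\in\mathbb R^d$ and $u\in\mathbb R$,

$$\mathbb E\|(I_d+uG)v\|^2=\ell(u)\,\|v\|^2.\tag{10}$$

By scaling and rotation invariance, we may take $v=e_1$. Then $Ge_1$ is the average of $n$ independent copies of $x_1x$, where $x\sim\mathcal N(0,I_d)$ has first coordinate $x_1$. The vector $x_1x$ has mean $e_1$ and coordinate variances $2,1,\dots,1$. So the left side of (10) is $(1+u)^2+u^2(d+1)/n=\ell(u)$.

By (1),

$$w-\hat w=\big(I_d+(\alpha+\kappa)G\big)\mu+\big(I_d+\kappa G\big)(w-\mu).$$

Given $G$, the first term is fixed and the second has mean zero, so their expected squared norms add. Applying (10) to the first term, and to the second conditionally on $w$, gives (3). Its coefficients are $C_2$, $C_1$ and $C_0$.

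The parabola $\ell$ attains its minimum $1-1/\rho$ only at $-1/\rho=\kappa^*$. Hence (3) is minimal exactly when $\alpha+\kappa=\kappa=\kappa^*$, and its value there is $(1+b)(1-1/\rho)$. □

*Proof of Theorem 4.2.* If $r$ solves (4), then

$$A\begin{bmatrix}1\\r\end{bmatrix}=\begin{bmatrix}1+r\\ r+(1+br)\end{bmatrix}=(1+r)\begin{bmatrix}1\\r\end{bmatrix},$$

which gives both eigenpairs. By Theorem 4.1, $\nabla L_{\rm train}=2\rho A(\theta-\theta^*)$, so the flow is $\theta'=-A(\theta-\theta^*)$. The right side of (5) therefore solves it. It vanishes at $s=0$, because

$$c(v_+-v_-)=[0,2c\gamma]^\top=-\theta^*.$$

Uniqueness for linear differential equations proves (5).

Finally, $\gamma^2-(b/2)^2=1$ and the definition of $\tau$ give $\cosh\tau=\gamma$ and $\sinh\tau=b/2$. Thus $r_\pm=b/2\pm\gamma=\pm e^{\pm\tau}$, and the two coordinates of (5) are (7). Since $\lambda_\pm=\beta\pm\gamma$, this is (6) by the definitions of $\sinh$ and $\cosh$. The inequalities follow from $c>0$. □

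*Proof of Proposition 4.3.* Put $a_\pm=ce^{\pm\tau}>0$. Since $r_\pm=\pm e^{\pm\tau}$, the vectors $v_\pm$ are orthogonal and $\|v_\pm\|^2=2\gamma e^{\pm\tau}$. Hence $\rho c^2\|v_\pm\|^2=a_\pm$, and (5) and (7) give

$$L_{\rm train}-L^*_{\rm train}=\rho(\theta-\theta^*)^\top A(\theta-\theta^*)=\sum_\pm a_\pm\lambda_\pm e^{-2\lambda_\pm s},\qquad \kappa-\kappa^*=\sum_\pm a_\pm e^{-\lambda_\pm s}.$$

Let $g_\pm(s)=b-\lambda_\pm e^{-\lambda_\pm s}$. Differentiating and using (9), we obtain

$$h(s)\equiv\tfrac12e^{\lambda_+s}L_{\rm test}'=a_+\lambda_+\,g_+(s)+a_-\lambda_-\,e^{2\gamma s}g_-(s).$$

Both $g_\pm$ increase strictly, and $g_->0$ because $\lambda_-<b$. So $h$ increases strictly.

At $s=0$, we have $\nabla L_{\rm test}=[2,2]^\top$ and $\theta'=-[1,1+b]^\top/\rho$, so $h(0)<0$. At $s=s_0$, (8) gives $g_+=g_->0$, so $h(s_0)>0$. Therefore $L_{\rm test}'$ changes sign exactly once, from negative to positive, at a point $s_1\in(0,s_0)$. □
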